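# Integral faces and a sharp exactness threshold for a linear program in image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl, Storvik and Fadnes showed that the natural relaxation of the image segmentation (Potts) problem has an integral polytope when there are two classes or the image graph is a tree. We determine all integral faces of this polytope that are obtained by setting variables to zero. The only obstruction is a cycle, through pixels with at least two admissible classes, along which the class changes an odd number of times.

We apply this to ordered classes whose data terms have second differences at most $-h$. For maximum degree $D$ and smoothing parameter $\beta$, the relaxation is exact if $h\ge D\beta$. With at most four classes and $D\ge4$, it is exact if $h\ge(D-2)\beta$. On the four-neighbor grid these bounds are sharp for every number of classes from three upwards: below them the relaxation can fail and the problem is NP-hard. With at least five classes the bound on the grid is sharp even for Gaussian observations with equally spaced means.

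*Keywords:* Integer programming, image analysis, integral polytopes, total unimodularity.

## 1 Introduction

In Bayesian image segmentation one gives each pixel a class, balancing the fit to a noisy observation against a reward $\beta$ for each pair of neighbors in the same class. For two classes this is a minimum cut problem [6], while the general problem is NP-hard [2]. Its natural linear programming relaxation gives a 2-approximation for the minimization version [8], and in practice it often gives the optimum.

Dahl, Storvik and Fadnes [4, Theorem 4.2] showed that the polytope of this relaxation is integral if there are two classes or if the image graph is a tree. They also found the relaxation exact in all their experiments on grids. They suspected that exactness could be proved for suitable observation models, perhaps for ordered classes. We strengthen their theorem in two steps.

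First we allow each pixel and each edge its own list of classes, and we give a necessary and sufficient condition for integrality (Theorem 3.3). The condition can be tested in polynomial time, and it contains both cases of [4]. For 2-connected graphs with nontrivial lists it is also equivalent to total unimodularity. The statement in [4] that the constraint matrix is totally unimodular for trees needs a correction, which we give in section 3.

Then we use this theorem to settle the question on ordered classes, in the form of a concavity condition on the data (Theorems 4.1 and 5.1). On the four-neighbor grid, the concavity that guarantees exactness is precisely $2\beta$ for three or four classes and $4\beta$ for five or more.

Several earlier results are related to ours. For lists of size two, our integrality condition corresponds to the known exactness for balanced binary models, see [14]. The closest polyhedral result that we know is due to Baïou and Barahona [1]. They use odd cycles to characterize the integrality of a facility location polytope, in which each class occupies a star. Here a class may occupy any subgraph. Our proof reduces each block of the graph to the matrices studied by Commoner [3] and Yannakakis [15].

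Other exactness results rest on different assumptions. Ishikawa [7] requires a convex prior, which excludes the Potts prior with more than two classes. The characterization in [9] concerns sets of cost functions on unrestricted graphs, so it cannot use a degree bound. Lang, Sontag and Vijayaraghavan [10] require the optimal labeling to be stable under changes of the edge weights. The condition in Theorem 4.1 is checked pixel by pixel, and for Gaussian models it does not depend on the observed image.

Section 2 introduces the model and its faces, and section 3 characterizes the integral ones. Ordered classes are treated in section 4, and section 5 shows that the bounds are sharp on the grid.

## 2 The model and its faces

Let $G=(V,E)$ be a finite simple graph, whose nodes are also called pixels. Let $K=\{1,\dots,\kappa\}$, $\kappa\ge2$, be the set of classes. Given real data $d_{v,k}$ and $\beta>0$, the relaxation (LP1) of [4] is

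$$
\begin{array}{lll}
\max & \sum_{v,k}d_{v,k}x_{v,k}+\beta\sum_{e,k}y_{e,k}&\\
\text{(i)} & y_{e,k}-x_{v,k}\le0 & \text{for } e\in E,\ v\in e,\ k\in K;\\
\text{(ii)} & \sum_k x_{v,k}=1 & \text{for } v\in V;\\
\text{(iii)} & \mathbf x\ge\mathbf 0,\ \mathbf y\ge \mathbf 0.&
\end{array}\tag{1}
$$

Its feasible set is denoted by $P(G)$. Requiring integral variables gives the segmentation problem (ILP1). We say that (LP1) is *exact* if the two optimal values agree. Every optimal solution of (LP1) satisfies

$$y_{e,k}=\min\{x_{u,k},x_{v,k}\}\qquad\text{for } e=[u,v].\tag{2}$$

A *pattern* $L$ consists of a nonempty list $L_v\subseteq K$ for each node and a list $L_e\subseteq L_u\cap L_v$ for each edge $e=[u,v]$. Let $P(G,L)$ be the face of $P(G)$ on which $x_{v,k}=0$ for $k\notin L_v$ and $y_{e,k}=0$ for $k\notin L_e$. Every nonempty face obtained by setting variables to zero has this form. Let $M(G,L)$ be the coefficient matrix of (i), for $k\in L_e$, and (ii) in the remaining variables. We call its rows *edge rows* and *node rows*, respectively. A node $v$ is *free* if $|L_v|\ge2$.

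A *colored cycle* is a cycle of $G$ together with a class $k_e\in L_e$ for each of its edges. It has a *switch* at a node if the two cycle edges there have different classes. It is *odd* if it has an odd number of switches. Throughout the paper "odd cycle" refers to this number and not to the length.

## 3 Integral faces

The *graph of a $(0,\pm1)$-matrix* is the bipartite graph on its rows and columns with one edge for each nonzero entry. The *weight* of a cycle in this graph is the sum of its entries. We use the following result of Commoner [3].

> If every cycle in the graph of a $(0,\pm1)$-matrix has weight divisible by 4, then the matrix is totally unimodular (TU).

A cycle in the graph of $M(G,L)$ may visit a pixel several times, in different classes. The main step is to control such cycles using only the cycles of $G$.

We work with loopless multigraphs in which each edge has one color, and define switches and odd cycles as above. A cycle of length two is never odd. A multigraph is *nonseparable* if it is connected and remains connected when any one node is deleted.

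Suppose that the edges at a node $v$ have at least two colors, and let $a$ be one of them. To *split* $a$ from $v$ is to move all edges of color $a$ at $v$ to a new node $v_a$, and then add an edge $[v,v_a]$ of color $a$.

**Lemma 3.1** *If $H$ is nonseparable and has no odd cycle, then the same holds after a split.*

**Proof.** Let $H'$ be the new multigraph. Both $v$ and $v_a$ have a neighbor in the connected graph $H-v$, so $H'-v$ and $H'-v_a$ are connected. For any other node $w$, contracting $[v,v_a]$ in $H'-w$ gives $H-w$. Thus $H'$ is nonseparable.

Suppose that $C$ is an odd cycle of $H'$. If $C$ uses $[v,v_a]$, or misses one of $v$ and $v_a$, it corresponds to a cycle of $H$ with the same number of switches. Hence $C$ consists of two paths from $v_a$ to $v$, neither of which is the new edge. In $H$ these paths become cycles $C_1,C_2$ that meet only in $v$. At $v$, the cycle $C_i$ has an edge $e_i$ of color $a$ and an edge $f_i$ of another color.

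Both $C_1$ and $C_2$ are even, and both switch at $v$. So $C$ has an even number of switches outside $\{v,v_a\}$, and it has none at $v_a$. Since $C$ is odd, $f_1$ and $f_2$ have different colors.

As $H-v$ is connected, it contains a path $Q$ from $C_1-v$ to $C_2-v$ with no inner node on either cycle. The end of $Q$ on $C_i$ divides $C_i$ into two paths to $v$, one ending with $e_i$ and one with $f_i$. Choosing one of these paths for each $i$ and adding $Q$ gives four cycles of $H$.

Add the numbers of switches of these four cycles. Each pair of consecutive edges at a node other than $v$ is counted two or four times. At $v$ the pairs are
$$(e_1,e_2),\quad(e_1,f_2),\quad(f_1,e_2),\quad(f_1,f_2),$$
and exactly three of them are switches. The total is odd, so one of the four cycles is odd. This is a contradiction. □

**Lemma 3.2** *Let $G$ be 2-connected or a single edge, and let every $L_e$ be nonempty. If there is no odd colored cycle, then every cycle in the graph of $M(G,L)$ has weight divisible by 4. In particular, $M(G,L)$ is TU.*

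**Proof.** Replace each edge $e$ by $|L_e|$ parallel edges, colored by the elements of $L_e$. The resulting multigraph is nonseparable and has no odd cycle. For each original node $v$ that meets at least two colors, split each of these colors from $v$ once. By Lemma 3.1 the final multigraph $H^*$ has no odd cycle.

Let $Z$ be a cycle in the graph of $M(G,L)$. An edge row on $Z$ contributes $1-1=0$ to its weight, and a node row contributes 2. We must therefore show that $Z$ contains an even number of node rows.

A column $x_{v,k}$ has only one nonzero entry if no edge at $v$ has color $k$, and then it is not on $Z$. Hence the node row of $v$ can be on $Z$ only if $v$ meets at least two colors. Now map $Z$ into $H^*$ as follows.

- The node row of $v$ goes to $v$.
- The column $x_{v,k}$ goes to $v_k$, or to $v$ if $v$ meets only one color.
- The path from $x_{u,k}$ through $y_{e,k}$ to $x_{v,k}$ goes to the copy of $e$ with color $k$.

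The image is a cycle of $H^*$ whose switches are exactly the node rows of $Z$. Their number is therefore even. □

We can now prove the main result on the polytope.

**Theorem 3.3** *Let $G$, $K$ and the pattern $L$ be arbitrary. The following are equivalent.*

*(i) $P(G,L)$ is integral.*

*(ii) There is no odd colored cycle all of whose nodes are free.*

*If $G$ is 2-connected, every node is free and every $L_e$ is nonempty, these are also equivalent to*

*(iii) $M(G,L)$ is TU.*

*Condition (ii) can be tested in polynomial time.*

**Proof.** Let $C$ be an odd colored cycle with free nodes. For each $v$ on $C$ choose two classes in $L_v$ that include the classes of the two cycle edges at $v$, and give each the value $1/2$. Give every other node one class from its list. Set $y_{e,k_e}=1/2$ for $e\in C$ and all other $y$-variables to zero.

Consider the smallest face containing this point. On it, the variables $y_{e,k_e}$ of two consecutive cycle edges sum to 1 at a switch and are equal otherwise. As $C$ is odd, they all equal $1/2$, and this determines all the other variables. So the point is a fractional vertex, and (i) implies (ii).

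Assume (ii). Delete the edges with $L_e=\emptyset$. Replace each non-isolated node that is not free by one copy for each incident edge. The variables of such a node are constant, so integrality is unaffected. The new graph, which we again call $G$, has no odd colored cycle. By Lemma 3.2, $P(B,L)$ is integral for every block $B$ of $G$. This is trivial for an isolated node.

Let $(\mathbf x,\mathbf y)\in P(G,L)$. Its restriction to a block $B$ is the mean of a probability distribution on the integer points of $P(B,L)$. In this distribution each node $v$ of $B$ has class $k$ with probability $x_{v,k}$.

Order the blocks so that each meets the union of the earlier ones in at most one node. Draw an integer point for each block in turn, conditioning on the class of the shared node if there is one. That class has the same distribution in all blocks containing the node, so each block retains its prescribed distribution. We obtain a random integer point of $P(G,L)$ with mean $(\mathbf x,\mathbf y)$. This proves (i).

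Under the additional assumptions, (ii) implies (iii) by Lemma 3.2. Moreover, (iii) implies (i) by the Hoffman–Kruskal theorem, see [12].

Finally, an odd colored cycle gives a cycle of weight $2 \bmod 4$ in the graph of the matrix, using the node rows at its switches. Together with Lemma 3.2 this shows that, after the two reductions above, (ii) holds if and only if no block matrix has such a cycle. Yannakakis [15] gives a polynomial-time test for this property. □

With two classes, every colored cycle is even, and a forest has no cycles. Thus the theorem contains both integrality statements of [4, Theorem 4.2]. If every edge has a single class of its own, (ii) says that $G$ is bipartite, and we recover the integrality of the bipartite matching polytope. In section 4 we use the following observation: if every switch is between an even and an odd class, then no colored cycle is odd.

**Remark.** In [4, Theorem 4.2(ii)] the matrix is also stated to be TU when $G$ is a tree. This fails if $\kappa\ge3$ and some node $u$ has three neighbors $w_1,w_2,w_3$. For $k=1,2,3$, with indices modulo 3, take the columns
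$$x_{w_k,k},\quad y_{[w_k,u],k},\quad x_{u,k},\quad y_{[u,w_{k+1}],k},\quad x_{w_{k+1},k}$$
and the four edge rows that join consecutive ones. Add the node rows of $w_1,w_2,w_3$. Eliminating the edge rows from this $15\times15$ submatrix leaves the incidence matrix of a triangle, so its determinant is $\pm2$. The polytope is nevertheless integral, by Theorem 3.3. The example also shows that Lemma 3.2 needs its connectivity assumption.

## 4 Ordered classes

We call the data *$h$-concave* if
$$2d_{v,k}-d_{v,k-1}-d_{v,k+1}\ge h\qquad\text{for } v\in V,\ 1<k<\kappa .$$
This is no restriction when $\kappa=2$.

The main example is the observation model used in [4]. The classes have equal prior probabilities, and the observation $z_v$ is Gaussian with variance $\sigma^2$ and mean $\mu_k=\mu_1+(k-1)\Delta$ in class $k$. Up to a constant,
$$d_{v,k}=-\frac{(z_v-\mu_k)^2}{2\sigma^2}.\tag{3}$$
We call such data *Gaussian*. Their second differences all equal $-h$, where $h=\Delta^2/\sigma^2$, whatever the observed image is.

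The proof below moves weight from two classes towards their midpoint, an operation familiar from discrete convexity [11].

**Theorem 4.1** *Let $G$ have maximum degree at most $D$, and let the data be $h$-concave. Assume that one of the following holds.*

*(i) $h\ge D\beta$.*

*(ii) $\kappa\le4$, $D\ge4$ and $h\ge(D-2)\beta$.*

*Then (LP1) is exact. If the inequality for $h$ is strict, every optimal vertex of $P(G)$ is integral.*

**Proof.** We may assume that $\beta=1$ and that the inequality for $h$ is strict. Indeed, subtracting $\tau k^2$ from $d_{v,k}$ increases $h$ by $2\tau$, and both optimal values are continuous in $\tau$.

Let $(\mathbf x,\mathbf y)$ be an optimal vertex, and put $L_v=\{k:x_{v,k}>0\}$. For classes $a,b$ with $b\ge a+2$, let $U_{ab}=\{v:a,b\in L_v\}$. Let $\chi_k$ denote the $k$th unit vector, and let $\delta(S)$ be the set of edges leaving a node set $S$.

Given $S\subseteq U_{ab}$, add
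$$t\,(\chi_{a+1}+\chi_{b-1}-\chi_a-\chi_b)$$
to $\mathbf x_v$ for each $v\in S$, and adjust $\mathbf y$ by (2). This is feasible for small $t>0$. Per unit of $t$, the objective changes as follows.

- Each node of $S$ gains at least $(b-a-1)h$.
- An edge inside $S$ contributes no change.
- An edge $[v,u]$ with $v\in S$ and $u\notin S$ contributes
$$
g(v,u)=I(x_{u,a+1}>x_{v,a+1})+I(x_{u,b-1}>x_{v,b-1})-I(x_{u,a}\ge x_{v,a})-I(x_{u,b}\ge x_{v,b}),
$$
where $I$ is the indicator function.

Note that $g(v,u)\ge-1$ if $u\notin U_{ab}$. By optimality,
$$(b-a-1)h|S|+\sum_{[v,u]\in\delta(S)}g(v,u)\le0.\tag{4}$$

Assume first that $h>D$. Taking $S=U_{ab}$ in (4) gives $h|S|\le|\delta(S)|\le D|S|$, so $U_{ab}$ is empty. Thus each $L_v$ consists of one class or two consecutive classes. Put $L_e=L_u\cap L_v$ for $e=[u,v]$. Every switch is between an even and an odd class, so $P(G,L)$ is integral by Theorem 3.3. This face contains the vertex $(\mathbf x,\mathbf y)$, which is therefore integral.

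Assume next that $\kappa\in\{3,4\}$ and $h>D-2\ge2$. If $\kappa=3$ we put $x_{v,4}=0$. A set $S$ that induces a connected subgraph spans at least $|S|-1$ edges, so
$$|\delta(S)|\le(D-2)|S|+2.\tag{5}$$

*Claim 1: $U_{14}$ is empty.* Otherwise let $S$ be a component of the subgraph induced by $U_{14}$. Then (4) and (5) give $2h|S|\le(D-2)|S|+2$. Hence $(D-2)|S|<2$, which is impossible.

*Claim 2: if $v\in U_{13}$ and $u$ is adjacent to $v$, then $x_{u,2}\le x_{v,2}$.* Suppose that the edge $[v_0,u_0]$ is a counterexample. Let $S$ be the component containing $v_0$ of the subgraph induced by
$$\{v\in U_{13}:x_{v,2}\le x_{v_0,2}\}.$$
We apply (4) with $(a,b)=(1,3)$.

Every edge $[v,u]$ leaving $S$ has $g(v,u)\ge-1$. This is already known if $u\notin U_{13}$. Otherwise $x_{u,2}>x_{v,2}$, and then $g(v,u)\ge0$.

The edge $[v_0,u_0]$ leaves $S$. By Claim 1 we have $x_{v_0,1}+x_{v_0,2}+x_{v_0,3}=1$. Since $x_{u_0,2}>x_{v_0,2}$, at most one of the two negative terms in $g(v_0,u_0)$ is present, so $g(v_0,u_0)\ge1$. By (5), the left side of (4) is at least
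$$h|S|-|\delta(S)|+2\ \ge\ (h-D+2)|S|\ >0.$$
This contradiction proves the claim.

Call a class $k$ *tight* on $e=[u,v]$ if $x_{u,k}=x_{v,k}>0$.

*Claim 3: if class 1 is tight on $[u,v]$ and $v\in U_{13}$, then $\mathbf x_u=\mathbf x_v$.* By Claim 1, $x_{u,4}=x_{v,4}=0$. Claim 2 then gives $x_{u,3}\ge x_{v,3}>0$. So $u\in U_{13}$, and Claim 2 applied in both directions gives $x_{u,2}=x_{v,2}$. The claim follows.

Reversing the order of the classes gives the same conclusion when class 4 is tight on an edge with an end in $U_{24}$.

Now let $L_e$ consist of the classes that are tight on $e$, with two exceptions. We omit class 1 if $e$ has an end in $U_{13}$, and we omit class 4 if $e$ has an end in $U_{24}$. No colored cycle can switch between 1 and 3 or between 2 and 4. Hence $P(G,L)$ is integral by Theorem 3.3.

Let $\mathbf y'$ be obtained from $\mathbf y$ by setting $y_{e,k}=0$ for $k\notin L_e$. Write $(\mathbf x,\mathbf y')$ as a convex combination of integer points of $P(G,L)$, and let $(\bar{\mathbf x},\bar{\mathbf y})$ be one with positive coefficient. It satisfies with equality every constraint that is active at $(\mathbf x,\mathbf y')$. Therefore $\bar x_{u,k}=\bar x_{v,k}$ for $e=[u,v]$ and $k\in L_e$.

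The same equation holds for an omitted tight class $k$. In that case Claims 1 and 3 give $L_u=L_v$ and $L_e=L_u\setminus\{k\}$, so the equation follows from (1)(ii).

Thus the direction $\bar{\mathbf x}-\mathbf x$ preserves all zero components of $\mathbf x$ and all equalities $x_{u,k}=x_{v,k}$ along edges. For small $|t|$ the point $\mathbf x+t(\bar{\mathbf x}-\mathbf x)$ is therefore feasible, and the vector given by (2) is an affine function of $t$. Since $(\mathbf x,\mathbf y)$ is a vertex, $\mathbf x=\bar{\mathbf x}$. By (2), $\mathbf y$ is integral as well. □

In particular, (ILP1) is solvable in polynomial time under either condition. Condition (ii) covers the experiments in [4] with four classes and signal to noise ratio 2. There $h=16/5$ and $\beta\le0.9$, so the relaxation is exact for every possible observed image.

## 5 Sharpness on the grid

In this section $G$ is a rectangular grid with the four-neighbor structure. Theorem 4.1 gives exactness for $h\ge h^*$, where
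$$
h^*=\begin{cases}2\beta&\text{if }\kappa\in\{3,4\},\\ 4\beta&\text{if }\kappa\ge5.\end{cases}
$$
In statements about complexity, $h$ and $\beta$ are taken to be rational.

**Theorem 5.1** *Fix $\kappa\ge3$, $\beta>0$ and $h<h^*$.*

*(i) There is a grid with $h$-concave data for which (LP1) is not exact. Moreover, (ILP1) is NP-hard for $h$-concave data on grids.*

*(ii) If $\kappa\ge5$ and $3\beta<h<4\beta$, both statements hold for Gaussian data with $\Delta^2/\sigma^2=h$.*

**Proof.** Let $\beta=1$. In (i) we may increase $h$. So we assume that $0<h<2$ if $\kappa\in\{3,4\}$ (case A), and that $3<h<4$ if $\kappa\ge5$ (case B).

We shall give each pixel $v$ an interval $J_v$ of classes and $h$-concave data on this interval. For $k\notin J_v$ we put $d_{v,k}=-\Lambda\,\mathrm{dist}(k,J_v)^2$. For a large constant $\Lambda$ the data are $h$-concave, and every optimal labeling uses only classes from the intervals.

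*The layout.* The maximum independent set problem is NP-hard for planar graphs $\Gamma$ of maximum degree three [5]. Such a graph can be drawn, in polynomial time, in a grid of polynomial size, with its edges as internally disjoint grid paths [13].

Refine the grid by a large constant factor and add a margin. The drawing is then an induced subgraph, and each of its paths has a long straight piece far from the rest of the drawing. In the middle of this piece, place the following consecutive pixels.

| | Case A | Case B |
|---|---|---|
| $\varepsilon$ | $1-h/2$ | $2-h/2$ |
| number of *link pixels* | $m=\lceil 2/\varepsilon\rceil$ | $1$ |
| their interval | $\{1,2,3\}$ | $\{2,3,4\}$ |
| their data | $(\varepsilon-2,\,0,\,\varepsilon)$ | $(\varepsilon-3,\,0,\,\varepsilon-1)$ |
| intervals of the next pixels | $\{2,3\}$ | $\{4,5\},\{3,4\},\{2,3\}$ |

The data of a link pixel have second difference $-h$. All other pixels of the drawing get the interval $\{1,2\}$. The pixels with two classes are called *wire pixels*.

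Every pixel outside the drawing is *fixed*, that is, its interval has one element. The two neighbors of a link pixel that lie outside the drawing are its *side pixels*. They get class 1 in case A and class 2 in case B. The other fixed classes are arbitrary for now.

For a wire pixel $v$, let $p_v\in\{0,1\}$ indicate that its class is odd in case A, or even in case B.

*The links.* Let $p$ and $q$ be the variables of the wire pixels just before and just after a link. We claim that the best contribution from the link pixels and their incident edges is
$$C+\lambda(p+q-pq),\tag{6}$$
where $C=m\varepsilon+m-1$ and $\lambda=1$ in case A, and $C=0$ and $\lambda=\varepsilon$ in case B.

In case B the classes $2,3,4$ give $\varepsilon-1+p$, $0$ and $\varepsilon-1+q$. Their maximum is (6).

In case A, including the edges to the side pixels, the classes $1,2,3$ are worth $\varepsilon,0,\varepsilon$ at each link pixel. There remain $m+1$ edges along the path. If $(p,q)\ne(0,0)$, the two wire pixels have different classes, so the value is at most $C+1$. This is attained by giving all link pixels class 1 or all class 3.

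If $p=q=0$, both wire pixels have class 2. Giving class 2 to the whole link yields $m+1\le C$. Any other labeling loses at least two edges and yields at most $C$, which the constant class 1 attains. This proves (6).

*The reduction.* An edge between wire pixels $u,v$ with the same interval contributes $1-|p_u-p_v|$. If their intervals share one class, the edge contributes $p_up_v$ or $(1-p_u)(1-p_v)$. Each of these is an affine function minus $\frac12|p_u-p_v|$. An edge from a wire pixel to a fixed pixel contributes an affine function.

Choose the data of the wire pixels to cancel all these linear terms, and also the terms $\lambda(p+q)$ in (6). Then add $\eta p_v$ for each pixel representing a node of $\Gamma$, where
$$0<\eta<\min\{\lambda,1/2\}/|V(\Gamma)|.$$
After optimizing the link pixels, the objective is
$$
C_0+\eta\sum_{v\in V(\Gamma)}p_v-\sum_{[u,v]}\omega_{uv}|p_u-p_v|-\lambda\sum_{\text{links}}pq.\tag{7}
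$$
Here $C_0$ is a constant, the second sum runs over adjacent wire pixels, and $\omega_{uv}\in\{1/2,1\}$.

By the choice of $\eta$, an optimal labeling makes the last two sums zero. This means that the variables are constant on the wires around each node of $\Gamma$, and that the nodes with $p_v=1$ form an independent set. Every independent set arises in this way. So the optimal value is $C_0+\eta s$, where $s$ is the independence number of $\Gamma$. This proves NP-hardness.

Now let $\Gamma$ be a triangle, so that the integer optimum is $C_0+\eta$. Give the value $1/2$ to both classes of each wire pixel and to the two outer classes of each link pixel, and define $\mathbf y$ by (2). A wire edge contributes 1 if the two intervals are equal and $1/2$ otherwise. Each link contributes $C+\lambda$. These are the values of the affine parts above when all wire variables equal $1/2$. The fractional solution thus has value $C_0+3\eta/2$, and (i) follows.

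*Gaussian data.* Consider case B, where $0<\varepsilon<1/2$, and take also $\eta<h-3$. Up to an irrelevant constant, every vector with all second differences equal to $-h$ is of the form (3). We extend the data of each wire and link pixel to $K$ in this way, instead of using $\Lambda$. It remains to choose the data of the fixed pixels and to check that optimal labelings respect the intervals.

Apart from the side pixels, give class 1 to the fixed pixels adjacent to a wire pixel with interval $\{3,4\}$ or $\{4,5\}$, and class $\kappa$ to the others. Choose their observations so extreme that the intended class beats every other class by more than 4. These pixels then have their intended classes in every optimal labeling.

Let a wire pixel have interval $\{k,k+1\}$, and put $r=|d_{v,k+1}-d_{v,k}|$. None of its fixed neighbors has a class in $\{k-1,\dots,k+2\}$. If the pixel represents a node of $\Gamma$, then $r=\eta$ and it has at most three neighbors in the drawing. Otherwise $r\le\varepsilon+1/2<1$ and it has two.

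Compared with the nearest class in the interval, the classes $k-1$ and $k+2$ lose at least $h-r$ in the data term. This exceeds the number of neighbors in the drawing. More distant classes lose at least $3h-2r>4$. Hence the pixel stays in its interval.

For a side pixel choose
$$d_{v,2}-d_{v,1}=\frac{h+1}{2}>2,\qquad d_{v,2}-d_{v,3}=\frac{h-1}{2}>1.$$
Every class from 4 upwards then loses at least $2h-1>4$. The neighbors are the link pixel, one pixel of class 1 and two of class $\kappa$. So at most two of them have class 1 and at most one has class 3, and the side pixel gets class 2.

Finally, at a link pixel every class outside $\{2,3,4\}$ has a data term below $-1$ and agrees with at most one neighbor. Class 3 is therefore better. Thus the optimal value is still given by (7), and the fractional solution above is unchanged. This proves (ii). □

The threshold also governs random images.

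**Corollary 5.2** *Fix $\kappa\ge5$, $\beta$, $\Delta$ and $\sigma$. Take any true image on the $N\times N$ grid, draw the observations independently from the Gaussian model, and use the data (3). If $\Delta^2/\sigma^2\ge4\beta$, then (LP1) is always exact. If $3\beta<\Delta^2/\sigma^2<4\beta$, it is exact with probability at most $e^{-cN^2}$ for all large $N$, where $c>0$ does not depend on $N$ or on the true image.*

**Proof.** The first statement is a case of Theorem 4.1. For the second, let $R$ be the rectangle containing the Gaussian instance built from a triangle. On the boundary of $R$, class $\kappa$ beats every other class by more than $4\beta$. The fractional solution gives class $\kappa$ to this boundary, and it beats every labeling of $R$. These are finitely many strict inequalities, so they hold on a nonempty open set $O$ of observations on $R$.

Suppose that the observations on some translate of $R$ lie in $O$. An optimal labeling of the whole grid has class $\kappa$ on the boundary of this translate. Replacing its interior by the fractional solution increases the objective, so (LP1) is not exact.

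There are $\Omega(N^2)$ disjoint translates. The corresponding events are independent, and their probabilities have a positive lower bound that does not depend on the true image. □

## 6 Concluding remarks

The two integral cases in [4] are instances of one parity condition, which is necessary as well as sufficient. For concave data on the grid, it leads to a threshold that separates exactness of the relaxation from NP-hardness.

Some questions remain open. For Gaussian data we have proved failure only when $\kappa\ge5$ and $3\beta<h<4\beta$. Our examples for three and four classes are concave but not Gaussian. The constant in Corollary 5.2 may be very small, and our results do not explain why the relaxation was also exact in the noisier experiments of [4]. It would be interesting to find the image size at which the first fractional optimum typically appears.
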